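# On the Graph Topologies that Admit Finite-gain Transient Control in Leader-follower Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed performance controllers keep the errors of a network inside a shrinking funnel by means of gains that diverge at its boundary. We determine when this divergence can be avoided. The agents are scalar single integrators on an undirected graph, and only the leaders have inputs, which are bounded and use local relative measurements. All edges share one funnel, whose relative decay rate is largest initially. We prove that some finite-gain law succeeds from every initial state in the funnel if and only if two conditions hold for the *taut walks* of the graph, the walks that cannot be shortened within the sensing range of their agents. If the conditions fail but the rate is strictly below the centralized limit, then for every large enough input bound the least gain, sampling frequency and sensor precision are of order $1/\varepsilon$, where $\varepsilon$ is the initial distance to the boundary. Deciding the conditions is PSPACE-complete, and polynomial for bounded degree. On some $n$-agent graphs of diameter at most four, decentralized finite-gain laws succeed from the whole funnel, but only with inputs of size $2^{n^{\Omega(1)}}$.

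**Keywords:** Leader-follower network, Prescribed performance control, Decentralized control, Necessary and sufficient condition, Computational complexity

## 1 Introduction

Formation tasks often come with transient constraints, which require the relative positions to stay in shrinking intervals around their targets. Funnel control (Ilchmann et al. 2002) and prescribed performance control (PPC) (Bechlioulis & Rovithakis 2008) enforce such constraints through a gain that is unbounded near the boundary. Real agents have finite gain, sample their sensors and measure with errors. It is therefore important to know whether the unbounded gain is a feature of these designs or a requirement of the network.

Lee et al. (2023) showed that edge-wise funnel coupling works on every connected undirected graph when all agents are controlled. Chen & Dimarogonas (2019, 2020) considered the case in which only the leaders are controlled. The closest work, and our starting point, is Chen & Dimarogonas (2023). They asked which leader-follower graphs permit PPC from initial states arbitrarily close to the boundary, and proposed inequalities that count cycles along follower-leader-follower (FLF) paths. All these works use barrier-type laws. On the implementation side, Lanza et al. (2024) gave sufficient sampling rates for funnel control of a single plant, and Gkesoulis et al. (2026) studied event-based broadcasting. Limitations of local feedback are known for quadratic performance (Bamieh et al. 2012). Hardness is known for team decision problems (Papadimitriou & Tsitsiklis 1986) and for centralized control invariance of polytopes, which is coNP-complete (Villanueva & Houska 2026).

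In comparison, we fix the information available to each leader and ask what *any* law can achieve with it. An obstruction then appears that barrier laws conceal. On a ring of six agents with nearest-neighbor measurements, no finite-gain law enforces a shrinking funnel from all its initial states, even when every agent is a leader.

Several of our tools are borrowed. Chains of locally indistinguishable states are standard in distributed computing (Angluin 1980, Fischer et al. 1986), and our view graph is modeled on the neighborhood graphs of Linial (1992). Shortening a walk by a nearby one is the fellow traveler idea of Neumann & Shapiro (1995). Our centralized benchmark is the curvature of Ollivier (2009), which Münch & Wojciechowski (2019) showed to govern the decay of edge differences in the absence of leaders.

For scalar first-order agents with bounded inputs and a common funnel as in Section 2, the contributions are:

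i) necessary and sufficient conditions on the graph for decentralized finite-gain control from the whole funnel, together with an explicit law;

ii) the exact order of the gain, sampling frequency and sensor precision that are needed when the conditions fail and the rate is strictly below the centralized limit;

iii) PSPACE-completeness of the conditions, so that no equivalent test runs in polynomial time unless P = PSPACE, and a gap of $2^{n^{\Omega(1)}}$ between the inputs of decentralized and centralized finite-gain laws.

## 2 Preliminaries and Problem Statement

### 2.1 Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected simple graph with $n\ge2$ vertices, neighborhoods $\mathcal N_i$, maximum degree $\Delta$ and graph distance $d$. Write $\mathcal N[i]=\mathcal N_i\cup\{i\}$. A *walk* $\gamma=(v_0,\dots,v_m)$ of length $|\gamma|=m\ge1$ has adjacent consecutive vertices and may repeat vertices. It is a *geodesic* if $d(v_0,v_m)=m$. Set
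$$\|y\|_{\mathcal E}=\max_{(i,j)\in\mathcal E}|y_i-y_j|,\qquad \mathcal P=\{y\in\mathbb R^n:\|y\|_{\mathcal E}\le1\}.$$
Thus $\mathcal P$ consists of the 1-Lipschitz functions for $d$. We use the entrywise rounding $\lfloor y+\theta\rfloor$, $\theta\in[0,1)$. On any graph it preserves 1-Lipschitz functions and integer differences, and its average over $\theta$ is $y$.

### 2.2 System Description and Admissible Control

The vertices are partitioned into followers $\mathcal V_F$ and leaders $\mathcal V_L$. The deviation $x_i=p_i-p_i^{des}\in\mathbb R$ of agent $i$ from its place in the target formation obeys
$$\dot x_i=\sigma_i(x)+u_i,\qquad \sigma_i(x)=\sum_{j\in\mathcal N_i}(x_j-x_i),\tag{1}$$
with $u_i=0$ for followers. The transient constraint is
$$\|x(t)\|_{\mathcal E}<\rho(t),\qquad t\ge0.\tag{2}$$
Throughout, $\rho$ is positive and $C^1$, scaled so that $\rho(0)=1$, and $\alpha=-\dot\rho/\rho$ satisfies
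$$0\le\alpha(t)\le\alpha(0)=:\lambda,\qquad\lambda>0.$$
This covers the usual choice $\rho(t)=(1-\rho_\infty)e^{-lt}+\rho_\infty$, for which $\lambda=l(1-\rho_\infty)$.

Each leader has a sensing set $S_i\supseteq\mathcal N[i]$, and we put $S_i=\mathcal N[i]$ for followers. The *view* of agent $i$ is $\xi_i(x)=(x_k-x_i)_{k\in S_i}$, measured in the maximum norm. It determines $\sigma_i(x)$. *Nearest-neighbor sensing*, $S_i=\mathcal N[i]$, is the information used by the PPC law of Chen & Dimarogonas (2023). *Centralized sensing* means $S_i=\mathcal V$ for all leaders.

**Definition 1** (Controller.) A controller assigns to each leader a causal map from its measured view signal to a measurable input. The maps may be nonlinear and dynamic, and may be designed with full knowledge of $\mathcal G$ and $\rho$. Every controller has a finite *input bound* $U$, meaning $|u_i(t)|\le U\rho(t)$. It *succeeds with margin* $\varepsilon\in[0,1)$ if no closed-loop solution with $\|x(0)\|_{\mathcal E}<1-\varepsilon$ violates (2).

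Margin $0$ thus means success from the whole funnel.

**Definition 2** (Cost.) A controller has cost $R$ in the sense of

- *gain*, if $u_i(t)=\psi_i(t,\xi_i(x(t)))$ with $\psi_i$ measurable in $t$ and $R$-Lipschitz in the view;
- *sampling*, if the views are read only at the times $0,1/R,2/R,\dots$;
- *precision*, if it is required to succeed under all measurable errors of norm at most $\rho(t)/R$ in the views.

Let $R(\varepsilon,U)$ be the infimal cost of succeeding with margin $\varepsilon$ and input bound $U$. Every statement about $R(\varepsilon,U)$ below holds in each of the three senses.

### 2.3 Problem Statement

**Problem 1.** Characterize the leader-follower graphs on which a finite-gain controller succeeds with margin $0$. On the other graphs, determine how $R(\varepsilon,U)$ grows as $\varepsilon\to0$.

## 3 Necessary Conditions on Graph Topology

We first introduce the walks on which the conditions are imposed.

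**Definition 3** (Taut walk.) For a walk $\gamma=(v_0,\dots,v_m)$ and $a,b\in\mathcal V$, let
$$d_\gamma(a,b)=\min\Big\{\sum_{k=1}^m d(a_{k-1},a_k):\ a_0=a,\ a_m=b,\ a_k\in S_{v_k}\text{ for }0<k<m\Big\}.$$
The walk is *taut* if $d_\gamma(v_0,v_m)=m$. A sequence $(a_k)$ from $v_0$ to $v_m$ with a smaller sum is a *bypass*. The supremum of the lengths of taut walks is denoted by $\ell$.

Geodesics are taut, and so are reversals and subwalks of taut walks. Taut walks of length at most three are geodesics, as one sees by moving each inner vertex to an adjacent end.

**Definition 4** (Curvature of a walk.) Let $\gamma$ be taut. Let the list $A$ consist of $\mathcal N_{v_0}$ and $|\mathcal N_{v_m}|+1$ copies of $v_0$. Let $A'$ consist of $\mathcal N_{v_m}$ and $|\mathcal N_{v_0}|+1$ copies of $v_m$. Maximizing over bijections $\pi:A\to A'$, set
$$\kappa(\gamma)=\max_\pi\sum_{a\in A}\big(m-d_\gamma(a,\pi(a))\big).$$

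An *FLF walk* has followers at both ends, possibly the same one, and only leaders inside. An edge between two followers is included.

**Definition 5** (Calibration.) A calibration of $\gamma$ is a sequence $y^1,\dots,y^m\in\mathcal P$ with
$$y^k_{v_k}-y^k_{v_{k-1}}=1\quad(1\le k\le m),\qquad \xi_{v_k}(y^k)=\xi_{v_k}(y^{k+1})\quad(1\le k<m).$$

In state $y^k$ the $k$th edge is on the boundary, and agent $v_k$ cannot distinguish $y^k$ from $y^{k+1}$. The next example shows informally why this matters.

**Example 1.** Take the ring $\mathbb Z_6$ with nearest-neighbor sensing. In the state $d(k-1,\cdot)$, agents $k$ and $k+1$ both see their predecessor at $-1$ and their successor at $+1$. Let $w_k$ be the velocity that agent $k$ assigns to this view. The edge $(k,k+1)$ must shrink with the funnel, so $w_{k+1}\le w_k-\lambda$. These six inequalities add up to $0\le-6\lambda$.

**Lemma 1.** *A walk is taut if and only if it has a calibration. In that case*
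$$\kappa(\gamma)=\min\big(\sigma_{v_0}(y^1)-\sigma_{v_m}(y^m)\big)\tag{3}$$
*over all calibrations, and an integer-valued calibration attains the minimum.*

**Proof.** Take $m$ copies of $\mathcal G$, and glue copy $k$ to copy $k+1$ along $S_{v_k}$. Call the result $\mathcal G_\gamma$. A path from $a$ in the first copy to $b$ in the last meets every glued set, and its first visits to them occur in order. Its length is therefore at least $d_\gamma(a,b)$. Concatenating geodesics of the copies attains this value, so $d_\gamma$ is the distance in $\mathcal G_\gamma$.

Lift the $k$th edge of $\gamma$ to copy $k$. Up to a constant added to each $y^k$, the calibrations are the 1-Lipschitz functions $y$ on $\mathcal G_\gamma$ that increase by $m$ along the lifted walk. Such a function forces $d_\gamma(v_0,v_m)=m$. Conversely, if $\gamma$ is taut, the distance from $v_0$ is such a function.

Place $A$ in the first copy and $A'$ in the last, and let $\pi$ be optimal. Every calibration satisfies
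$$\sigma_{v_0}(y^1)-\sigma_{v_m}(y^m)=\sum_{a\in A}\big(m-y(\pi(a))+y(a)\big)\ge\kappa(\gamma).$$
By Kantorovich–Rubinstein duality (Villani 2003, Theorem 1.14), some 1-Lipschitz $y$ on $\mathcal G_\gamma$ has $y(\pi(a))-y(a)=d_\gamma(a,\pi(a))$ for all $a\in A$. By counting, $\pi$ matches a copy of $v_0$ to a copy of $v_m$. Hence this $y$ is a calibration, and it gives equality. Its roundings are integer calibrations with average $y$, so one of them is also a minimizer. ∎

**Theorem 1.** *Fix $U$, and suppose that there is either*

*(a) a taut walk $\gamma$ with $\lambda|\gamma|>2(U+\Delta)$, or*

*(b) a taut FLF walk $\gamma$ with $\kappa(\gamma)<\lambda|\gamma|$.*

*Then there is $c>0$ such that $R(\varepsilon,U)\ge c/\varepsilon$ for all small $\varepsilon>0$. In particular, $R(0,U)=\infty$.*

**Proof.** Put $M=U+\Delta$ and $m=|\gamma|$. Inside the funnel, speeds are at most $M$. Hence views change at rate at most $2M$, and each $\sigma_i$ at rate at most $2\Delta M$.

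Choose a calibration of $\gamma$ attaining (3). Let $\mu=2M$ in case (a) and $\mu=\max(\kappa(\gamma),0)$ in case (b), and set
$$\eta=\lambda-\mu/m>0,\qquad\tau=8\varepsilon/\eta.$$
Take $\varepsilon<1/2$ so small that $\rho(\tau)\ge1/2$. Suppose that a controller of cost $R\le c/\varepsilon$ succeeds with margin $\varepsilon$. Since $R\tau\le8c/\eta$, we can fix $c$ so that $R\tau<1$ and $2MR\tau\le\min(\eta/4,1/2)$.

Let $\bar u_i(t,\xi)$ be the response of leader $i$ to the constant measurement $\xi$. We claim that from each state with $\|x(0)\|_{\mathcal E}<1-\varepsilon$ there is a solution on $[0,\tau]$ that satisfies (2) and
$$|u_i(t)-\bar u_i(t,\xi_i(x(0)))|\le\eta/4.\tag{4}$$
For gain, the left side is at most $2MR\tau$. For sampling, it is zero because $\tau<1/R$. For precision, apply the inputs $\bar u_i(t,\xi_i(x(0)))$. Up to and including a first violation of (2), the constant measurement has error at most $2M\tau\le\rho(t)/R$. This is therefore an admissible closed-loop solution, and no violation occurs. The claim follows.

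Let $x^k$ be such a solution starting at $(1-2\varepsilon)y^k$, and let
$$Z=\sum_{k=1}^m\big(x^k_{v_k}-x^k_{v_{k-1}}\big).$$
Then $Z(0)=(1-2\varepsilon)m$, $Z(\tau)<m\rho(\tau)$, and
$$\dot Z=\big(\dot x^m_{v_m}-\dot x^1_{v_0}\big)+\sum_{k=1}^{m-1}\big(\dot x^k_{v_k}-\dot x^{k+1}_{v_k}\big).$$
The first bracket is at least $-\mu-4\Delta Mt$, by the speed bound in case (a) and by (3) in case (b). Agent $v_k$ has the same initial view in $x^k$ and $x^{k+1}$. By (4), each remaining bracket is thus at least $-\eta/2-4\Delta Mt$. Hence $\dot Z\ge-m(\lambda-\eta/2+4\Delta Mt)$. Integrating and using $2\varepsilon=\eta\tau/4$ gives
$$\rho(\tau)>1-\lambda\tau+\eta\tau/4-2\Delta M\tau^2.$$
For small $\varepsilon$ this contradicts $\rho(\tau)=1-\lambda\tau+o(\tau)$. Finally, success with margin $0$ implies success with every positive margin. ∎

Case (a) contains an obstruction that depends only on the holes of the network.

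**Corollary 1.** *Assume nearest-neighbor sensing. Attach a disc to each cycle of $\mathcal G$ of length at most five. If the resulting complex has an infinite fundamental group, then $\ell=\infty$. Consequently $R(\varepsilon,U)=\Omega(1/\varepsilon)$ for every leader set, every $\lambda>0$ and every $U$.*

**Proof.** The graph of the universal cover is infinite and locally finite, so it has a geodesic $(\tilde v_0,\dots,\tilde v_m)$ for every $m$. Let $\gamma=(v_0,\dots,v_m)$ be its projection. Given $a_k\in\mathcal N[v_k]$ with $a_0=v_0$ and $a_m=v_m$, lift $a_k$ to $\tilde a_k\in\mathcal N[\tilde v_k]$. Consecutive lifts are at distance at most three.

If $d(a_{k-1},a_k)\le2$, a shortest path between these vertices and the route through $v_{k-1},v_k$ form a closed walk of length at most five. This closed walk is contractible, so the shortest path lifts to one from $\tilde a_{k-1}$ to $\tilde a_k$. In all cases the lifts are therefore at distance at most $d(a_{k-1},a_k)$. Summing gives $\sum_k d(a_{k-1},a_k)\ge m$, so $\gamma$ is taut. Theorem 1(a) gives the last assertion. ∎

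**Remark 1.** Corollary 1 covers every graph that has a cycle but none shorter than six. Through the winding number, it also covers every plane graph with a bounded face that no cycle of length at most five encloses.

## 4 Necessary and Sufficient Conditions on Graph Topology

We now show that Theorem 1 lists all obstructions. Define
$$\lambda^\star=\begin{cases}\min\{\kappa(\gamma)/|\gamma|:\ \gamma\text{ a taut FLF walk}\},&\ell<\infty,\\-\infty,&\ell=\infty,\end{cases}$$
with $\min\emptyset=\infty$. Let $\lambda^c$ be the minimum of $\kappa(\gamma)/|\gamma|$ over FLF geodesics, computed with centralized sensing. In that computation $d_\gamma=d$, and a calibration is a single vector $y\in\mathcal P$ up to constants. By (3), each ratio is then the Ollivier curvature of the two ends, in the form of Münch & Wojciechowski (2019, Theorem 2.1). Since $d_\gamma\ge d$ in general, $\lambda^\star\le\lambda^c$.

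**Definition 6** (View graph.) The nodes of the directed graph $\Gamma$ are the pairs $(i,\xi_i(z))$ with $z\in\mathcal P\cap\mathbb Z^n$. There is an arc $(j,\xi_j(z))\to(i,\xi_i(z))$ whenever $(i,j)\in\mathcal E$ and $z_i-z_j=1$. For a node $\nu=(i,\xi_i(z))$, write $\sigma(\nu)=\sigma_i(z)$.

The graph $\Gamma$ is finite, and its directed walks describe the walks of $\mathcal G$ with integer calibrations. By Lemma 1, $\ell$ is the supremum of their lengths. In particular, $\ell=\infty$ if and only if $\Gamma$ has a directed cycle.

**Theorem 2.** *Consider system (1) under the assumptions of Section 2.2.*

*(i) A finite-gain controller succeeds with margin $0$ if and only if $\lambda\le\lambda^\star$, that is,*
$$\ell<\infty\quad\text{and}\quad\kappa(\gamma)\ge\lambda|\gamma|\ \text{ for every taut FLF walk }\gamma.\tag{5}$$
*In that case the input bound $\lambda\ell+2\Delta$ suffices, and no bound below $\lambda\ell/2-\Delta$ does. If $\lambda<\lambda^\star$ and $U>\lambda\ell+2\Delta$, then $R(0,U)<\infty$ in all three senses.*

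*(ii) If $\lambda^\star<\lambda<\lambda^c$, then $R(\varepsilon,U)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$, for every sufficiently large fixed $U$.*

*(iii) If $\lambda>\lambda^c$, then for every $U$ there is an initial state in the funnel from which no input bounded by $U\rho$ achieves (2).*

**Proof.** Theorem 1 gives necessity and the lower input bound in (i), and the lower bound in (ii). For (iii), repeat its proof with an FLF geodesic and a single vector $y$ attaining $\lambda^c$. Take all $x^k$ equal to one solution that satisfies (2). The inner brackets of $\dot Z$ vanish, so (4) is not needed for the contradiction.

It remains to construct controllers. Both will have the form
$$u_i=\rho(t)\,g_i\big(\xi_i(x)/\rho(t)\big),\tag{6}$$
where $|g_i|\le U$ and $g_i$ is $K$-Lipschitz. This law has gain $K$. In the variable $y=x/\rho$ the closed loop is
$$\dot y_i=\alpha y_i+\sigma_i(y)+g_i(\xi_i(y))+\zeta_i,\tag{7}$$
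where $g_i=\zeta_i=0$ for followers and $\zeta=0$ for an exact implementation. Suppose instead that the argument of $g_i$ is sampled with period $h$ and held, and that views have errors at most $\delta\rho$. While $y\in\mathcal P$, we then have
$$\|\zeta\|_\infty\le K\big(\delta+(\lambda n+2U+2\Delta)h\big).\tag{8}$$

*Sufficiency in (i).* Fix a finite $\lambda'\in[\lambda,\lambda^\star]$. We first assign a velocity to each node of $\Gamma$. Let $\phi_0=\sigma$ on follower nodes and $\phi_0=\Delta+\lambda'\ell$ on leader nodes. Define
$$\phi(\nu)=\min\{\phi_0(\nu_0)-\lambda'k\},$$
over the directed walks $\nu_0\to\dots\to\nu_k=\nu$, $k\ge0$, in which $\nu_1,\dots,\nu_k$ are leader nodes. Then $\phi=\sigma$ on follower nodes, and $|\phi|\le\Delta+\lambda'\ell$. Moreover,
$$\phi(\nu')\le\phi(\nu)-\lambda'\quad\text{for every arc }\nu\to\nu'.\tag{9}$$
To see this, append the arc to a minimizing walk for $\nu$.

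- If $\nu'$ is a leader node, the new walk competes in the definition of $\phi(\nu')$.
- If $\nu'$ and $\nu_0$ are follower nodes, the new walk is a calibrated FLF walk. By (3), $\sigma(\nu_0)-\sigma(\nu')\ge\lambda'(k+1)$.
- If $\nu'$ is a follower node and $\nu_0$ a leader node, then $k+1\le\ell$ gives $\phi_0(\nu_0)-\lambda'(k+1)\ge\Delta\ge\sigma(\nu')$.

We interpolate by rounding, as in the extension of Lovász (1983):
$$g_i(\xi)=\int_0^1(\phi-\sigma)\big(i,\lfloor\xi+\theta\rfloor\big)\,d\theta,\tag{10}$$
where the integrand is zero at pairs that are not nodes of $\Gamma$. This function is piecewise linear and bounded by $U'=\lambda'\ell+2\Delta$. The roundings of $\xi$ and $\xi'$ differ on a set of $\theta$ of measure at most $\sum_k|\xi_k-\xi'_k|$, so we may take $K=2nU'$. For every agent and every $y\in\mathcal P$,
$$f_i(y):=\sigma_i(y)+g_i(\xi_i(y))=\int_0^1\phi\big(i,\lfloor\xi_i(y)+\theta\rfloor\big)\,d\theta.$$

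Let $(i,j)\in\mathcal E$, and first suppose that $y_i-y_j=1$. The vector $z=\lfloor y-y_j+\theta\rfloor$ lies in $\mathcal P$, with $z_j=0$ and $z_i=1$. Its views at $j$ and $i$ are the rounded views of $y$. These are therefore joined by an arc of $\Gamma$, and integrating (9) gives $f_i(y)-f_j(y)\le-\lambda'$.

For general $y\in\mathcal P$, let $s=1-(y_i-y_j)$ and $y'_k=\max\{y_k,\ y_j+1-d(i,k)\}$. Then $y'\in\mathcal P$, $y'_i-y'_j=1$ and $0\le y'-y\le s$. Hence
$$f_i(y)-f_j(y)\le-\lambda'+2(K+\Delta)s,$$
and along (7),
$$\dot s\ge\lambda'-\lambda-2\|\zeta\|_\infty-2(K+\Delta)s.$$
If $2\|\zeta\|_\infty\le\lambda'-\lambda$, then $s(t)\ge s(0)e^{-2(K+\Delta)t}>0$ for both orientations of every edge. This proves (2). For the exact law, take $\lambda'=\lambda$. If $\lambda<\lambda^\star$, take $\lambda'$ slightly above $\lambda$, and then (8) permits positive $h$ and $\delta$.

*Upper bound in (ii).* Use (6) with
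$$g_i(\xi)=U\,\frac{\sum_{j\in\mathcal N_i}\sinh\beta\xi_j}{\sum_{j\in\mathcal N_i}\cosh\beta\xi_j}.\tag{11}$$
Here $|g_i|\le U$, and differentiation shows that $K=2U\beta$ is a Lipschitz constant. Let
$$W=\sum_{(i,j)\in\mathcal E}\cosh\beta(y_i-y_j),\qquad V=\beta^{-1}\ln W,$$
with each edge counted once. The gradient $q$ of $V$ has entries $q_i=W^{-1}\sum_{j\in\mathcal N_i}\sinh\beta(y_i-y_j)$. We have $q^Ty\ge0$ and $\|q\|_1\le2$, and $q_ig_i\le-Uq_i^2$ for leaders. Therefore
$$\dot V\le Q+2\|\zeta\|_\infty,\qquad Q:=q^T(\lambda y+\sigma(y))-U\sum_{i\in\mathcal V_L}q_i^2.$$

We claim that there is $U_0$ such that $Q\le-1/U_0$ whenever $U,\beta\ge U_0$ and $1/2\le\|y\|_{\mathcal E}\le1$. Otherwise there is a sequence with $U,\beta\to\infty$ and $\liminf Q\ge0$. Normalize $y_1=0$. The first term of $Q$ is bounded, so $q_i\to0$ at every leader.

Send the flow $W^{-1}\sinh\beta(y_i-y_j)$ from $j$ to $i$ on each edge with $y_i>y_j$. Its net inflow at $i$ is $q_i$. Pass to a subsequence along which $y$ and the flow converge. The limit flow is nonzero, because an edge with the largest difference carries at least $\tanh(\beta/2)/|\mathcal E|$. It is supported on arcs with $y_i-y_j=\|y\|_{\mathcal E}$, so it is acyclic, and it is conserved at the leaders.

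The limit flow is thus a combination of FLF paths $\gamma$ with weights $c_\gamma>0$. Each of them is a geodesic calibrated by the single vector $y/\|y\|_{\mathcal E}$. By (3), in the limit,
$$q^T(\lambda y+\sigma(y))\le\|y\|_{\mathcal E}\sum_\gamma c_\gamma|\gamma|(\lambda-\lambda^c)<0.$$
This contradiction proves the claim.

Fix $U\ge U_0$. Take $\beta=2\ln(2|\mathcal E|)/\varepsilon$, with $\varepsilon<1/2$ small enough that $\beta\ge U_0$. We have
$$\|y\|_{\mathcal E}-\beta^{-1}\ln2\le V\le\|y\|_{\mathcal E}+\beta^{-1}\ln|\mathcal E|.$$
Initially $V<V_0:=1-\varepsilon+\beta^{-1}\ln|\mathcal E|$, and $V\le V_0$ implies $\|y\|_{\mathcal E}\le1-\varepsilon/2$. When $V$ is close to $V_0$ we also have $\|y\|_{\mathcal E}>1/2$, so $\dot V<0$ provided that $\|\zeta\|_\infty\le1/(4U_0)$. Thus $V$ never reaches $V_0$, and (2) holds. The gain is $O(1/\varepsilon)$, and (8) permits $h$ and $\delta$ of order $\varepsilon$. ∎

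**Remark 2.** Two boundary cases are only partly settled. At $\lambda=\lambda^\star$ the theorem treats gain but not sampling or precision. At $\lambda=\lambda^c>\lambda^\star$ we have only the lower bound of Theorem 1.

**Remark 3.** Two matched neighbors $a,b$ in Definition 4 complete $\gamma$ to a closed walk of length $c=m+2+d_\gamma(a,b)$. They contribute $c-2m-2\le2$ to $-\kappa(\gamma)$, which has the form of the cycle term of Chen & Dimarogonas (2023). In (5), the cycles are chosen by an optimal matching, they must pass through the sensing sets along the walk, and the rate $\lambda$ enters. The requirement $\ell<\infty$ has no counterpart in that work.

**Remark 4.** With nearest-neighbor sensing, tautness and $\kappa$ do not depend on the leader set. Cutting a calibration at the followers shows that (5) extends to all taut walks between followers. Hence, if $\ell<\infty$, a leader set satisfies (5) exactly when it contains an end of every taut walk with $\kappa(\gamma)<\lambda|\gamma|$.

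The first condition in (5) holds on a large class of graphs. Following Chalopin et al. (2020), $\mathcal G$ is *weakly modular* if it has the following property for every vertex $v_0$. Two distinct vertices at distance $k$ from $v_0$ have a common neighbor at distance $k-1$ whenever they are adjacent, or have a common neighbor at distance $k+1$. Trees, chordal graphs and rectangular grids are examples.

**Proposition 1.** *In a weakly modular graph every taut walk is a geodesic, so $\ell$ equals the diameter.*

**Proof.** Enlarging the sensing sets only removes taut walks, so assume nearest-neighbor sensing. We show by induction that $d_\gamma(v_0,b)=d(v_0,b)$ for every geodesic $\gamma=(v_0,\dots,v_k)$ and every $b\in\mathcal N[v_k]$. This is trivial for $k=1$. For the inductive step, it suffices to find $a\in\mathcal N[v_{k-1}]$ on a shortest path from $v_0$ to $b$.

Some shortest path from $v_0$ to $b$ contains a vertex $c\in\mathcal N[v_k]$ at distance $k-1$ from $v_0$. Indeed, take $c=v_{k-1}$ if $b=v_k$ or $d(v_0,b)=k+1$, take $c=b$ if $d(v_0,b)=k-1$, and otherwise apply weak modularity to $b,v_k$. If $c=v_{k-1}$, let $a=c$. Otherwise weak modularity applied to $c,v_{k-1}$ gives $a$.

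Now suppose that a walk first fails to be a geodesic at $v_{k+1}$. The identity with $b=v_{k+1}$ gives a bypass of $(v_0,\dots,v_{k+1})$ with $a_k=v_{k+1}$. ∎

## 5 Complexity of the Topological Conditions

On general graphs, taut walks can simulate a computation.

**Theorem 3.** *Assume nearest-neighbor sensing.*

*(i) Given $\mathcal G$, $\mathcal V_L$ and a rational $\lambda>0$, deciding (5) is PSPACE-complete. It remains so when all agents are leaders and the diameter is at most four. It can be decided in time polynomial in the input size and $3^\Delta$.*

*(ii) There are $c>0$ and arbitrarily large graphs of diameter at most four with $2^{n^c}\le\ell<\infty$. If all their agents are leaders, finite-gain control with margin $0$ is possible but requires $U\ge\lambda2^{n^c-1}-n$. With centralized sensing, $U=4\lambda+2n$ suffices.*

**Proof.** *Upper bounds.* The graph $\Gamma$ has at most $n3^\Delta$ nodes. Nodes and arcs can be recognized in polynomial time, because a partial integer assignment extends to $\mathcal P\cap\mathbb Z^n$ exactly when it is 1-Lipschitz for $d$. An extension is $\min_k(z_k+d(k,\cdot))$.

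By Lemma 1, (5) fails exactly when $\Gamma$ has a directed cycle, or a directed FLF path $\nu_0\to\dots\to\nu_m$ with $\sigma(\nu_0)-\sigma(\nu_m)<\lambda m$. Either can be guessed node by node in polynomial space, so Savitch's theorem gives membership in PSPACE. Building $\Gamma$, testing acyclicity and computing longest paths gives the time bound.

*The source problem.* We reduce from periodic satisfiability, which is PSPACE-complete (Orlin 1981; Papadimitriou 1994, Chapter 19). An instance is a CNF formula $\Phi(s,s')$ in two blocks of Boolean variables. The question is whether $\bigwedge_{t\in\mathbb Z}\Phi(s_t,s_{t+1})$ is satisfiable. The one-sided version is equivalent, since both ask for a cycle in a finite transition graph.

Let $\Phi$ have $C$ clauses, all nonempty. Number the clauses of the infinite conjunction consecutively by $\mathbb Z$, so that clause $k+C$ is the time shift of clause $k$. The conjunction is satisfiable exactly when one can choose a literal from every clause with no two choices complementary. Complementary literals lie in clauses less than $2C$ apart. We construct a graph with $\ell=\infty$ if and only if such a choice exists.

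*The track.* The oriented graph $H$ has junctions $c_k$, $k\in\mathbb Z_{2C}$. For $0\le k<2C$ and each literal of clause $k$, it has a *lane*, which is a directed path of length three from $c_k$ to $c_{k+1}$. The middle edge of a lane is its *gate*. As an undirected graph, $H$ has no cycle shorter than six.

A *detector* is a vertex set of $H$ with two marked gates. There are two kinds.

- For any two lanes from $c_k$ to $c_{k+1}$ and each of these two junctions, a *turn detector* consists of the junction and the ends of the two gates. Both gates are marked.
- For complementary literals in clauses $k<k'$, with $0\le k<2C$, a *conflict detector* marks their two gates. It consists of the ends of these gates, the junctions $c_{k+1},\dots,c_{k'}$, and all lanes of the clauses strictly between $k$ and $k'$.

No detector contains a directed cycle. A *crossing* is a walk within a detector that starts with one marked gate and ends with the other. A directed walk chooses literals from consecutive clauses, and it contains a crossing exactly when two of them are complementary.

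*The graph.* We add *side vertices* to the undirected graph $H$. Each lies *over* one vertex of $H$ or over both ends of a gate.

1. For each detector, add a copy of the subgraph it induces, with each marked gate contracted to one vertex. Each new vertex lies over its originals.
2. For each $v\in H$, add side vertices $v^+$ and $v^-$ over $v$.
3. For each arc $v\to w$ of $H$, join $w^+$ to all side vertices over $v$, and join $v^-$ to all side vertices over $w$.
4. Join each side vertex to the vertices it lies over, and to a single new hub.

The resulting graph $\mathcal G$ has polynomial size. Every vertex is within distance two of the hub, so the diameter is at most four. We use four properties.

- **(P1)** Any two vertices outside $H$ are within distance two.
- **(P2)** If $v,w$ are adjacent in $H$, each side vertex over $v$ has a neighbor over $w$.
- **(P3)** Adjacent side vertices lie over some pair of adjacent vertices of $H$.
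- **(P4)** If $v\to w$, and $q$ over $v$ is adjacent to $q'$ over $w$, then $q,q'$ belong to the same detector copy, or $q'=w^+$, or $q=v^-$.

The first three are immediate. For (P4), any other edge from rule 3 would require a side vertex over both ends of a directed path of length two, and there is none.

*Step 1: a directed walk $(v_0,\dots,v_m)$ of $H$ without a crossing is taut in $\mathcal G$.*

Call a side vertex over $v_k$ *active at time* $k\ge1$ if it also lies over $v_{k-1}$, or if it is adjacent to a vertex active at time $k-1$. No vertex is active at time $0$.

No vertex active at time $k$ lies over $v_{k+1}$. Otherwise there is a walk $q_j,\dots,q_k$ of side vertices over $v_j,\dots,v_k$ whose ends are the contracted gates $\{v_{j-1},v_j\}$ and $\{v_k,v_{k+1}\}$. By (P4), a plus vertex in this walk is followed only by plus vertices, and a minus vertex is preceded only by minus vertices. Neither kind can therefore occur, and the walk lies in one detector copy. The two gates differ because the detector has no directed cycle. Thus $(v_{j-1},\dots,v_{k+1})$ is a crossing, a contradiction.

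For $a\in\mathcal N[v_k]$, define
$$\omega_k(a)=\begin{cases}-1,&a=v_{k-1},\\0,&a=v_k\text{ or }a\text{ is active at time }k,\\1,&\text{otherwise.}\end{cases}$$
We claim that
$$d(a,b)\ge1+\omega_{k+1}(b)-\omega_k(a)\qquad\big(a\in\mathcal N[v_k],\ b\in\mathcal N[v_{k+1}]\big).\tag{12}$$
Note first that $\omega_{k+1}\le0$ on $\mathcal N[v_k]\cap\mathcal N[v_{k+1}]$, since this set consists of $v_k$, $v_{k+1}$ and the side vertices over both. Together with $\omega_{k+1}(v_k)=-1$, this proves (12) when $\omega_k(a)=1$ or $a=v_k$.

If $a$ is active, then $a\ne b$ by the preceding argument. If $b$ is adjacent to $a$, then either $b$ is a side vertex and hence active, or $b\in H\cap\mathcal N[v_k]$. In both cases $\omega_{k+1}(b)\le0$, as required.

It remains to treat $a=v_{k-1}$. The only walk in $H$ of length at most three from $v_{k-1}$ to $v_{k+1}$ is $(v_{k-1},v_k,v_{k+1})$, and no side vertex lies over both its ends. Hence $d(a,b)\le1$ forces $b=v_k$, and (12) holds. Suppose that $d(a,b)=2$, with common neighbor $c$.

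- If $b\in H$, then $c\in H$, since $a$ and $b$ are not adjacent. Thus $b=v_{k+1}$.
- If $b$ is a side vertex and $c\in H$, then $c=v_k$, so $b$ is active.
- If both are side vertices, (P3) shows that one of them lies over $v_k$. Either $b$ is active directly, or $c$ is active at time $k$ and makes $b$ active.

In each case $\omega_{k+1}(b)=0$. This proves (12). Summing it along any sequence $(a_k)$ from $v_0$ to $v_m$ as in Definition 3 gives a total of at least $m$. The walk is therefore taut, and a satisfiable instance has $\ell=\infty$.

*Step 2: if $\ell=\infty$, the instance is satisfiable.*

A directed cycle of $\Gamma$ gives a periodic walk $(v_k)_{k\in\mathbb Z}$ whose finite subwalks are all taut. Its subwalks of length at most three are geodesics. By (P1), no two vertices outside $H$ occur three steps apart, so the walk meets $H$.

Suppose that it also leaves $H$. After a shift, $v_1,\dots,v_k\in H$, while $v_0$ and $v_{k+1}$ are side vertices.

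- If $k=1$, then $v_{-1}\notin H$, since two track neighbors of $v_0$ are within distance one. Then $v_{-1}$ and $v_2$ lie outside $H$ and are three steps apart, which is impossible.
- If $k\ge2$, take $a_0=a_1=v_0$, continue over $v_2,\dots,v_{k-1}$ by (P2), and take $a_k=a_{k+1}=v_{k+1}$. By (P1) the total is at most $(k-2)+2<k+1$, which is a bypass.

So the walk stays in $H$.

Suppose next that it contains a crossing. By periodicity it contains two, say $(v_1,\dots,v_r)$ and $(v_s,\dots,v_t)$ with $s>r$. We build a bypass of $(v_0,\dots,v_{t+1})$. During each crossing, let $a_k$ be the image of $v_k$ in the detector copy. For $r<k<s$, continue by (P2). The four steps along marked gates cost zero. The steps $0\to1$, $s-1\to s$ and $t\to t+1$ cost at most two, and all other steps cost at most one. The total is at most $(t+1)-4+3<t+1$, a contradiction.

The walk does not backtrack, so it consists of whole lanes. A change of direction would cross a turn detector. Up to reversal the walk is therefore directed, and it chooses literals with no complementary pair.

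When all agents are leaders, (5) reduces to $\ell<\infty$. Since PSPACE is closed under complement, (i) follows.

*Step 3: proof of (ii).* Let $\Phi$ state that a $b$-bit counter increases by one without overflow. With carry bits among the variables, this formula has size polynomial in $b$. It has no infinite solution, so $\ell<\infty$ by Step 2. Counting from $0$ to $2^b-1$ gives a directed walk without a crossing, so $\ell\ge2^b$ by Step 1. The number $n$ is polynomial in $b$. The input bounds follow from Theorem 2(i), since with centralized sensing the taut walks are the geodesics. ∎

## 6 Examples

Both examples use nearest-neighbor sensing and are computed exactly.

**Five agents on a ring.** Number the agents $0,\dots,4$, and let $0$ and $2$ be the followers. The diameter is two, so $\ell=2$. Up to reversal, the only taut FLF walk is $(0,1,2)$. Normalize both states of a calibration to take the values $0,1,2$ on this walk. Then
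$$\sigma_0(y^1)-\sigma_2(y^2)=4+y^1_4-y^2_3.$$
The bounds $y^1_4\ge0$ and $y^2_3\le2$ can be attained independently, so $\kappa=2$ and $\lambda^\star=1$. A single state must also satisfy $y_3-y_4\le1$, which gives $\lambda^c=3/2$.

All three regimes of Theorem 2 therefore occur. Law (10) succeeds from the whole funnel for $\lambda\le1$. The cost is $\Theta(1/\varepsilon)$ for $1<\lambda<3/2$ and large $U$. For $\lambda>3/2$, no fixed input bound suffices for all initial states.

**Six agents on a ring.** Let two opposite agents be the followers. The inequality of Chen & Dimarogonas (2023) holds for both FLF paths, with left side $-2$. The centralized calibration is $(0,1,2,3,2,1)$, so $\lambda^c=4/3$. However, $\ell=\infty$ by Corollary 1. For large $U$, the cost is thus $\Theta(1/\varepsilon)$ at every rate $0<\lambda<4/3$, and making all agents leaders does not lower this order.

Adding one link between opposite agents turns the ring into a $2\times3$ grid, for which $\ell=3$ by Proposition 1. With all agents as leaders, finite gain then suffices at every rate.

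## 7 Conclusions

For scalar first-order leader-follower networks with bounded inputs and a common funnel whose relative decay rate is largest initially, we have characterized finite-gain decentralized control from the whole funnel in terms of taut walks. At rates strictly between the resulting threshold and the centralized one, the constraints can still be met, but the gain, sampling frequency and sensor precision must grow like the inverse of the initial margin. The conditions are tractable for bounded degree and PSPACE-complete in general. Edge-dependent funnels, higher-order agents and the boundary cases of Remark 2 are left for future work.
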